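# A Sharp Coverage Threshold and a Cube-Root Law for Prediction Sets under Label-Conditional Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage guarantee of pseudo-calibrated conformal prediction loses $\varepsilon+\delta$ under label-conditional shift. Here $\varepsilon$ bounds the source ramp loss, and $\delta$ bounds the Wasserstein shift times the Lipschitz constant of the margin. We determine how far any procedure can improve on this guarantee. With sufficiently many classes and expected set size at most $m\ge4$, the optimal worst-case miscoverage is $\varepsilon+\delta/\sqrt2+\Theta(\varepsilon\delta(\varepsilon+\delta)/m^2)$. For $K$ classes, the set size needed for coverage $1-\alpha$ is of order $1$, $K^{1/3}$, or $K$, according as $\varepsilon+\delta/\sqrt2$ is below, equal to, or above $\alpha$. No calibration of the margin score reaches this threshold. The cube root comes from a dimension-free packing inequality for unequal balls, and it disappears for affine logits.

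## I. Introduction

Conformal prediction (CP) turns a classifier into a set predictor with a prescribed coverage level when calibration and test data are exchangeable. Under distribution shift and without target labels, some relation between the domains must be assumed. Otherwise, coverage $1-\alpha$ requires expected set size $(1-\alpha)K$ for $K$ classes [1], and classwise thresholds cannot be identified [2]. One line of work bounds the shift by a transport distance and then bounds the coverage gap or corrects the threshold of a given score [3]–[5]. Robust CP instead optimizes the score over a neighborhood of the test input [6], [7].

Siahkali, Verma, and Gupta [8], building on domain-adaptation analysis [9], relate target coverage to the quality of the classifier. Suppose that the source ramp loss is at most $\varepsilon$, the margin is $L_\gamma$-Lipschitz, and the average label-conditional Wasserstein shift is at most $\delta/L_\gamma$. They show that calibration on pseudo-labels has coverage at least $1-\alpha-\varepsilon-\delta$. Their argument also gives $1-\varepsilon-\delta$ for the set containing only the predicted label. They then recover coverage by raising the threshold, at the price of sets that can be large: their source-tuned method returns about half of the labels on ImageNet-C.

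These results do not say what the three assumptions allow when the procedure is unrestricted. In particular, they leave open whether the loss $\varepsilon+\delta$ is necessary, and when nominal coverage forces sets of size proportional to $K$.

We answer both questions. First, we construct sets with coverage at least $1-\varepsilon-\delta/\sqrt2$ and expected size at most $K^{1/3}$. Second, we prove a converse that holds even if the target distribution is known. With a refinement of the construction, it determines the second-order term of the optimal coverage, and the optimal size at and below the threshold, up to universal constants. Finally, we show that procedures based only on the test logits need sets of size $\Omega(K)$ to improve on $\varepsilon+\delta$, and that affine logits allow bounded sets at the threshold.

Several ingredients have precedents. Our score is a sup-convolution of the kind used in Wasserstein duality [10]. Moving several classes to one point is the mechanism behind multiclass adversarial lower bounds [11], and CP is connected to list decoding in [12]. The constant $\sqrt2$ is that of Rankin's bound for equal balls [13]. The ramp loss, however, leads to balls of *unequal* radii. To our knowledge, the resulting inequality with exponent $3/2$, its extremal packings, and the coverage–size trade-off are new.

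## II. Background and Problem Formulation

*a) Classifier and loss:* Inputs lie in $\mathbb R^d$ with the Euclidean norm, and labels lie in $[K]$, $K\ge2$. A classifier $f$ has logit map $M_f$ and margin
$$\gamma_f(x,y)=M_f(x)_y-\max_{k\ne y}M_f(x)_k .$$
The ramp loss is $\ell_r(x,y)=\min\{1,(1-\gamma_f(x,y))_+\}$, and $L_r(f,P)$ is its mean under the source law $P$. The target law is $Q$.

*b) Distribution shift measure:* As in [8], let
$$\rho_{\rm mix}=\sum_y P_Y(y)\,W_1(P_{X|y},Q_{X|y}).$$

**Assumption 1.** Each $\gamma_f(\cdot,y)$ is $L_\gamma$-Lipschitz, where $L_\gamma>0$.

**Assumption 2.** $P_Y=Q_Y$, $L_r(f,P)\le\varepsilon$, and $L_\gamma\rho_{\rm mix}\le\delta$.

These are the properties used to prove [8, Theorem 1]. A triple $(f,P,Q)$ that satisfies them is an *instance*. We take $\varepsilon,\delta>0$ with $\varepsilon+\delta\le1$, and write
$$\beta=\varepsilon+\frac{\delta}{\sqrt2},\qquad \mu=\min\Big\{\varepsilon,\frac\delta{\sqrt2}\Big\},\qquad \theta=\frac\mu\beta,\qquad \Lambda=\beta^2\mu .$$
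Then $\theta\le1/2$, and $\Lambda=\beta^3\theta$ is within universal constant factors of $\varepsilon\delta(\varepsilon+\delta)$.

*c) Problem considered:* A procedure receives $f,L_\gamma,\varepsilon,\delta$, and as many labeled source samples and unlabeled target samples as it requests. It returns a possibly randomized set predictor $C$. For an independent test pair $(X,Y)\sim Q$, its coverage and expected set size are
$$\mathrm{Cov}=\Pr\{Y\in C(X)\},\qquad \mathrm{ESS}=\mathbb E|C(X)| .$$
Let $S_K(\alpha)$ be the infimum of the worst-case ESS over procedures with $\mathrm{Cov}\ge1-\alpha$ on every instance. Let $V_K(m)$ be the supremum of the worst-case coverage over procedures with $\mathrm{ESS}\le m$ on every instance.

Our guarantees hold in every dimension. Our converses assume $d\ge K$ unless stated otherwise.

## III. Analytical Results

The proofs are deferred to the appendix.

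### A. Coverage Guarantees from a Packing Inequality

A *packing* is a finite family of balls with centers $v_i$ and radii $r_i\in(0,1]$ such that $\|v_i-v_k\|\ge r_i+r_k$ for $i\ne k$. The *excess* of ball $i$ is $e_i=r_i-\|v_i\|/\sqrt2$.

**Lemma 1.** *Consider a packing, in any dimension, in which all excesses are positive.*

*(i)* $\sum_i e_i^{3/2}\le1$.

*(ii) If $a>0$ and $e_i\ge a\min\{1-r_i,\|v_i\|/\sqrt2\}$ for all $i$, then $\sum_i e_i\le3+7/(3\sqrt a)$.*

The unit ball at the origin attains equality in (i). The packings in Appendix C show that the sum is unbounded for every exponent below $3/2$. In contrast, Rankin's bound keeps $\sum_i e_i$ bounded when the radii are equal.

To use the lemma, we score a label by the cheapest way in which the test input could have come from a source point with that label. For $a\ge0$, define
$$g_a(x,y)=\max_{v\in\mathbb R^d}\big\{1-\ell-t-a\min(\ell,t)\big\},\qquad \ell=\ell_r(v,y),\quad t=\frac{L_\gamma\|x-v\|}{\sqrt2}. \tag{1}$$
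The objective is continuous, nonnegative at $v=x$, and negative for $t>1$. Hence the maximum is attained and lies in $[0,1]$. With $U$ uniform on $[0,1]$, let
$$C_a(x)=\{y:g_a(x,y)>U\}.$$

**Theorem 1.** *On every instance, $C_a$ has $\mathrm{Cov}\ge1-\beta-a\mu$, and $\mathbb E|C_a(x)|\le K^{1/3}$ for every $x$. If $a>0$, then also $\mathrm{ESS}\le3+6\beta/\sqrt a$.*

The set $C_a$ requires $L_\gamma$, but it uses no data and does not depend on $\varepsilon$ or $\delta$. In particular,
$$\Pr\{Y\in C_0(X)\}\ge1-L_r(f,P)-L_\gamma\rho_{\rm mix}/\sqrt2 .$$

### B. A Converse for All Procedures

**Theorem 2.** *For $2\le N\le K$, let $G_N=(\Lambda N)^{1/3}/13$ if $\theta N\ge4$, and $G_N=0$ otherwise. There is an instance on which every set predictor, even one that knows $Q$, satisfies*
$$\mathrm{Cov}\le1-\beta+\frac{\mathrm{ESS}-G_N}{N}. \tag{2}$$

No point moves farther than $\sqrt2/L_\gamma$ in this instance. It therefore also satisfies the $W_\infty$ assumption of [8] for every radius $\rho>\sqrt2/L_\gamma$. Appendix C shows that the first-order term $\beta$ remains necessary for sets of size $o(K)$ whenever $\log K=o(d)$.

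**Corollary 1.** *Let $m\ge4$. Then*
$$1-\beta-\frac{36\Lambda}{(m-3)^2}\ \le\ V_K(m)\ \le\ 1-\beta-\frac{\Lambda}{20000\,m^2}.$$
*The left inequality holds for all $K$, and the right one for $K\ge(27m)^3/\Lambda$.*

Thus $1-\beta$ can be approached, but not attained, with an ESS that is bounded in $K$. The gap is an interaction between source loss and shift, and it vanishes as either one tends to zero.

### C. The Minimax Set Size

To obtain the correct dependence on $\varepsilon$ and $\delta$ at the threshold, Algorithm 1 adds a slack on the ambiguous region
$$A=\{x:\max_y g_0(x,y)<2-\sqrt2\}.$$
Slack inflation and randomization on uncertain inputs both appear in [8]. Here the slack is chosen from unlabeled target data so that it offsets the term $a\mu$ in Theorem 1.

> **Algorithm 1: Slack on ambiguous inputs**
> 1. Set $a=\min\{1/5,(\theta K)^{-2/3}\}$ and $n=\lfloor1/\mu\rfloor$.
> 2. Draw $n$ unlabeled target inputs. Let $B$ be the number that fall in $A$, and set $\tau=2a/(B+1)$.
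> 3. Return $C_0(x)$ if $x\notin A$, and $\{y:g_a(x,y)+\tau>U\}$ if $x\in A$.

**Theorem 3.** *(i) If $0<\alpha<\beta$, then*
$$(\beta-\alpha)K\le S_K(\alpha)\le(1-\alpha/\beta)K+K^{1/3}.$$

*(ii) If $\beta\le\alpha\le1/2$, then*
$$\frac{1+T}{170}\le S_K(\alpha)\le9(1+T),\qquad T=\min\Big\{(\Lambda K)^{1/3},\Big(\frac{\Lambda}{\alpha-\beta}\Big)^{1/2}\Big\},$$
*where the second term is $+\infty$ when $\alpha=\beta$.*

For fixed $\varepsilon,\delta,\alpha$, the optimal size is therefore $\Theta(1)$ if $\beta<\alpha$, $\Theta(K^{1/3})$ if $\beta=\alpha$, and $\Theta(K)$ if $\beta>\alpha$.

### D. The Role of the Logits

Call a predictor *logit-based* if, given its data, the law of $C(x)$ depends on $x$ only through $M_f(x)$. This class contains source calibration, oracle target calibration, and the hard, inflated, and source-tuned pseudo-calibration of [8].

**Theorem 4.** *(i) There is an instance on which every logit-based predictor, even one that knows $Q$, has $\mathrm{Cov}\le1-\varepsilon-\delta+\mathrm{ESS}/K$.*

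*(ii) If $M_f$ is affine, then $\mathbb E|C_0(x)|\le37$ for all $x$ and $K$. There is also an instance with affine $M_f$ on which every predictor has $\mathrm{Cov}\le1-\beta+\mathrm{ESS}/K$.*

By (i), when $\beta<\alpha<\varepsilon+\delta$, every calibration of the margin score needs $\Omega(K)$ labels in the worst case, although $O(1)$ labels suffice. Part (ii) covers a linear head with the shift measured in feature space, which is how the bound is evaluated in the experiments of [8]. In that case $g_0$ is the positive part of the value of a concave maximization problem.

## IV. Numerical Illustration

Table I evaluates the bounds, with $a=(\alpha-\beta)/\mu$ in Theorem 1. No simulation is involved. For these parameters, logit-based predictors need sets of linear size once $\delta>0.18$. The threshold for unrestricted procedures is $\delta=0.18\sqrt2\approx0.255$.

**Table I.** Worst-case bounds for $K=1000$, $\varepsilon=0.02$, and $1-\alpha=0.8$.

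| $\delta$ | Coverage bound of [8, Thm. 1] | ESS for coverage 0.8, logit-based | ESS for coverage 0.8, optimal |
|---|---|---|---|
| 0.20 | 0.58 | $\ge20$ | $\le3.7$ |
| 0.24 | 0.54 | $\ge60$ | $\le4.6$ |
| 0.25 | 0.53 | $\ge70$ | $\le6.0$ |
| 0.30 | 0.48 | $\ge120$ | $\ge32$ |

## V. Conclusion

Under a Lipschitz margin, a ramp-loss bound, and a label-conditional Wasserstein bound, the threshold for small prediction sets is exactly $\varepsilon+\delta/\sqrt2=\alpha$. At this threshold the optimal size grows as $K^{1/3}$. These are worst-case statements, and the constants have not been optimized, so the cube-root lower bound becomes visible only for very large $K$. We have not addressed the computation of (1) for general networks, or the further gain from a known $W_\infty$ radius below $\sqrt2/L_\gamma$.

## References

[1] A. Doula, "Conformal calibration transfer," arXiv:2609.10737, 2026.

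[2] W. Han, L. Qu, T. Zhou, Z. Li, and L. Liang, "The label complexity of useful class-conditional prediction sets under distribution shift," arXiv:2607.18088, 2026.

[3] L. Aolaritei *et al.*, "Conformal prediction under Lévy–Prokhorov distribution shifts: Robustness to local and global perturbations," arXiv:2502.14105, 2025.

[4] A. H. C. Correia and C. Louizos, "Non-exchangeable conformal prediction with optimal transport: Tackling distribution shifts with unlabeled data," arXiv preprint, 2025.

[5] K. Long, Y. Zhao, P. Mestres, L. Lindemann, N. Atanasov, and J. Cortés, "A unified perspective on conformal prediction and Wasserstein distributionally robust optimization for uncertainty quantification," arXiv:2608.29789, 2026.

[6] A. Gendler, T.-W. Weng, L. Daniel, and Y. Romano, "Adversarially robust conformal prediction," in *Proc. ICLR*, 2022.

[7] T. Massena *et al.*, "Efficient robust conformal prediction via Lipschitz-bounded networks," in *Proc. ICML*, 2025.

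[8] F. Siahkali, A. Verma, and V. Gupta, "Coverage guarantees for pseudo-calibrated conformal prediction under distribution shift," arXiv:2602.14913, 2026.

[9] A. Kumar, T. Ma, and P. Liang, "Understanding self-training for gradual domain adaptation," in *Proc. ICML*, 2020.

[10] J. Blanchet and K. Murthy, "Quantifying distributional model risk via optimal transport," *Math. Oper. Res.*, vol. 44, 2019.

[11] N. García Trillos, M. Jacobs, and J. Kim, "The multimarginal optimal transport formulation of adversarial multiclass classification," *J. Mach. Learn. Res.*, vol. 24, 2023.

[12] A. H. C. Correia, F. V. Massoli, C. Louizos, and A. Behboodi, "An information theoretic perspective on conformal prediction," arXiv:2405.02140, 2024.

[13] R. A. Rankin, "On packings of spheres in Hilbert space," *Proc. Glasgow Math. Assoc.*, vol. 2, pp. 145–146, 1955.

## Appendix

We rescale the inputs so that $L_\gamma=1$.

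### A. Proof of Lemma 1

*Step 1: an inequality at every scale.* We use the classical inversive coordinates of a ball. For $c>0$, put $p_i=\|v_i\|^2-r_i^2$ and
$$\kappa_i(c)=\frac{p_i+c^2}{2cr_i},\qquad z_i=\Big(\frac{v_i}{r_i},\frac{p_i-c^2}{2cr_i}\Big).$$
Expanding gives
$$\langle z_i,z_k\rangle-\kappa_i\kappa_k=\frac{r_i^2+r_k^2-\|v_i-v_k\|^2}{2r_ir_k}.$$
This equals $1$ for $i=k$ and is at most $-1$ otherwise. Summing over any $j\ge1$ balls and using Cauchy–Schwarz,
$$0\le\Big\|\sum z_i\Big\|^2\le\Big(\sum\kappa_i\Big)^2+2j-j^2\le j\sum\kappa_i^2+2j-j^2 .$$
Applying this to the balls with $\kappa_i^2<1$ yields
$$\sum_i\big(1-\kappa_i(c)^2\big)_+\le2\qquad\text{for all }c>0. \tag{3}$$

*Step 2: the contribution of one ball.* Call ball $i$ *outer* if $\|v_i\|\ge r_i$. At most one ball is not outer. For an outer ball, define $s_i\in(0,1]$ by
$$s_i^2=2-\frac{\|v_i\|^2}{r_i^2}=\frac{2e_i}{r_i}\Big(1+\frac{\|v_i\|}{\sqrt2\,r_i}\Big)\ge(2+\sqrt2)\frac{e_i}{r_i}. \tag{4}$$
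Then $\kappa_i(r_iu)=\frac12\big(u+(1-s_i^2)/u\big)$, and direct integration gives
$$\int_{1-s_i}^1\big(1-\kappa_i(r_iu)^2\big)\,du=\tfrac23s_i^3+\tfrac14s_i^4 .$$
Let $J_i=[r_i(1-s_i),r_i]\subseteq[0,1]$. Since $\frac23(2+\sqrt2)^{3/2}>4$,
$$\int_{J_i}\big(1-\kappa_i(c)^2\big)_+\,dc\ge4e_i^{3/2}r_i^{-1/2}\ge4e_i^{3/2}. \tag{5}$$

*Part (i).* Integrating (3) over $(0,1)$ and using (5), the outer balls contribute at most $1/2$ to $\sum e_i^{3/2}$. For distinct balls, $\|v_i\|+\|v_k\|\ge r_i+r_k$, so
$$e_i+e_k\le(1-1/\sqrt2)(r_i+r_k)\le2-\sqrt2. \tag{6}$$
If there are at least two balls, a non-outer ball thus contributes at most $(2-\sqrt2)^{3/2}<1/2$. If there is only one ball, its excess is at most $1$.

*Part (ii).* A non-outer ball contributes at most $1$ to $\sum e_i$. Every outer ball belongs to at least one of three classes.

(a) Suppose $e_i\ge a\|v_i\|/\sqrt2$. Then $e_i/r_i\ge a/\sqrt2$, so the integral in (5) is at least $4e_i(a/\sqrt2)^{1/2}$. Integrating (3) over $(0,1)$ bounds the total excess of this class by $2^{1/4}/(2\sqrt a)$.

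(b) Suppose $e_i\ge a(1-r_i)$ and $r_is_i<2(1-r_i)$. On $J_i$ we have $1-c\le3(1-r_i)\le3e_i/a$. By (5),
$$\int_{J_i}(1-\kappa_i^2)_+(1-c)^{-1/2}\,dc\ge4e_i\sqrt{a/3}.$$
Integrating (3) against $(1-c)^{-1/2}$ on $(0,1)$ bounds the total excess of this class by $\sqrt{3/a}$.

(c) Suppose $r_is_i\ge2(1-r_i)$. We have $\kappa_i(1)\ge0$ and, by (4),
$$1-\kappa_i(1)=\frac{r_i^2s_i^2-(1-r_i)^2}{2r_i}\ge\tfrac38r_is_i^2\ge e_i .$$
Hence $1-\kappa_i(1)^2\ge e_i$, and (3) at $c=1$ bounds the total excess of this class by $2$.

The claim follows because $2^{1/4}/2+\sqrt3<7/3$. ∎

### B. Proof of Theorem 1

*Coverage.* As a supremum of uniformly Lipschitz functions, $g_a(\cdot,y)$ is Lipschitz and hence measurable. Using optimal couplings within each class, choose $(X',X,Y)$ with $(X',Y)\sim P$, $(X,Y)\sim Q$, and $\mathbb E\|X-X'\|\le\delta$.

Put $\ell=\ell_r(X',Y)$, $t=\|X-X'\|/\sqrt2$, and $D=\min(\ell,t)\le1$. Taking $v=X'$ in (1),
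$$g_a(X,Y)\ge1-\ell-t-aD,\qquad \mathbb E(\ell+t)\le\beta,\qquad \mathbb ED\le\mu. \tag{7}$$
Thus $\mathrm{Cov}=\mathbb E\,g_a(X,Y)\ge1-\beta-a\mu$.

*Size.* Fix $x$. For each $y$ with $g_a(x,y)>0$, let $v_y$ be a maximizer in (1), and set $r_y=1-\ell_r(v_y,y)$. Then $0<r_y\le\min\{1,\gamma_f(v_y,y)\}$. For distinct labels, $\gamma_f(\cdot,y)+\gamma_f(\cdot,k)\le0$, so
$$r_y+r_k\le\gamma_f(v_y,y)-\gamma_f(v_k,y)\le\|v_y-v_k\|.$$
The balls with centers $v_y-x$ and radii $r_y$ therefore form a packing. Their excesses satisfy
$$e_y=g_a(x,y)+a\min\{1-r_y,\|v_y-x\|/\sqrt2\}.$$
By Hölder's inequality and Lemma 1(i),
$$\mathbb E|C_a(x)|=\sum_yg_a(x,y)\le K^{1/3}\Big(\sum_ye_y^{3/2}\Big)^{2/3}\le K^{1/3}.$$
For $a>0$, Lemma 1(ii) gives $\sum_yg_a(x,y)\le3+7/(3\sqrt a)$.

If $x\notin A$, then (6) shows that only one label has $g_0(x,y)>0$. Hence $\sum_yg_a(x,y)\le\sum_yg_0(x,y)\le1$. On $A$ we have $1-g_0(x,y)>\sqrt2-1$ for all $y$, so Markov's inequality gives
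$$q:=Q_X(A)\le(1+\sqrt2)\beta. \tag{8}$$
Therefore $\mathrm{ESS}\le3+7q/(3\sqrt a)\le3+6\beta/\sqrt a$. ∎

### C. Proof of Theorem 2

*Step 1: a classifier from a packing.* Assign a label to each ball of a packing. Put $\phi_i(x)=(r_i-\|x-v_i\|)_+$, and let $M_f(x)_y$ be the sum of the $\phi_i(x)$ over balls with label $y$. At most one $\phi_i$ is positive at any point, so each margin has the form $\sum_i\pm\phi_i$.

Such a sum is $1$-Lipschitz. Indeed, if $x$ and $x'$ lie in distinct open balls $i$ and $k$, then
$$\phi_i(x)+\phi_k(x')\le\|v_i-v_k\|-\|x-v_i\|-\|x'-v_k\|\le\|x-x'\|.$$
In all other cases at most one $\phi_i$ is involved. The margin of the label of ball $i$ at $v_i$ is $r_i$, and all logits vanish outside the open balls.

*Step 2: the packing.* Let
$$H=\lfloor(\theta N/4)^{1/3}\rfloor,\qquad j=4H^2,\qquad n_0=Hj\le\theta N\le N/2 .$$
Take orthonormal vectors $u_1,\dots,u_N$. Split the first $n_0$ labels, called the *core*, into $H$ groups of size $j$. The core is empty if $H=0$. For $y$ in group $k$, set
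$$r_y=\frac{k}{2H},\qquad v_y=\sqrt2\,r_y(u_y-\bar u_k),$$
where $\bar u_k$ is the mean of the $u_y$ in that group. Then $\|v_y\|^2=2r_y^2(1-1/j)$. For $n_0<y\le N$, set $r_y=1$ and $v_y=\sqrt2\,u_y$. In all cases $r_y\le\|v_y\|\le\sqrt2$.

Two balls in the same group are tangent, as are two non-core balls. All other pairs have orthogonal centers. For core balls from different groups, with radii $r,r'\le1/2$,
$$\|v-v'\|^2-(r+r')^2=(r-r')^2-\frac{2(r^2+r'^2)}j\ge\frac1{4H^2}-\frac1j=0 .$$
For a core ball and a non-core ball, this difference is $(1-r)^2-2r^2/j>0$. Hence the balls form a packing. Let $f$ be its classifier.

Let $E_0$ be the total excess of the core. If $H\ge1$, then $j(1-\sqrt{1-1/j})\ge1/2$ gives
$$E_0\ge\sum_{k=1}^H\frac{k}{4H}=\frac{H+1}8\ge\frac{(\theta N)^{1/3}}{13}.$$
Thus $\beta E_0\ge G_N$ in all cases.

Since the core has $4H^3$ balls, Hölder's inequality also shows that its sum $\sum e_y^p$ is $\Omega(H^{3-2p})$ for $p\ge1$. This proves that the exponent in Lemma 1(i) is optimal.

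*Step 3: the distributions.* Let $R=\sum_{\rm core}(1-r_y)$ and $W=\sum_{\rm core}\|v_y\|/\sqrt2$, so that $R+W=n_0-E_0$. Set $\omega=\beta/(N-E_0)$. Then
$$\omega(R+W)\le\beta n_0/N\le\mu .$$
Hence $\varepsilon-\omega R$ and $\delta/\sqrt2-\omega W$ are nonnegative, and their sum is $\omega(N-n_0)$. Choose $\lambda\in[0,1]$ such that $\varepsilon-\omega R=\lambda\omega(N-n_0)$.

For each core label $y$, let $P$ put mass $\omega$ at $(v_y,y)$. For each $n_0<y\le N$, let it put mass $\lambda\omega$ at $(0,y)$ and mass $(1-\lambda)\omega$ at $(v_y,y)$. Obtain $Q$ by moving all of this mass to $x=0$, keeping the labels. The source ramp loss of this mass and the cost of the move are
$$\omega R+\lambda\omega(N-n_0)=\varepsilon,\qquad \sqrt2\big(\omega W+(1-\lambda)\omega(N-n_0)\big)=\delta .$$
For each atom, ramp loss plus distance moved is at least $1$. Hence $N\omega\le\varepsilon+\delta\le1$. Under both laws, place the remaining mass at $(v_N,N)$, where the ramp loss is zero. Assumptions 1 and 2 now hold.

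*Step 4: the bound.* The law $Q$ has mass $\omega$ at $(0,y)$ for every $y\le N$. Let $\sigma=\sum_{y\le N}\Pr\{y\in C(0)\}$. Then $1-\mathrm{Cov}\ge\omega(N-\sigma)$ and $\mathrm{ESS}\ge N\omega\sigma$, so
$$\mathrm{Cov}\le1-N\omega+\mathrm{ESS}/N. \tag{9}$$
Finally, $N\omega\ge\beta+\beta E_0/N\ge\beta+G_N/N$, which gives (2). ∎

*Lower dimensions.* Let $0<\eta\le1/2$ and $d\ge4\eta^{-2}\ln K$. By Hoeffding's inequality and a union bound, there are $K$ normalized sign vectors with pairwise inner products at most $\eta$. After multiplication by $\sqrt{2/(1-\eta)}$, they are the centers $v_y$ of a packing of unit balls.

For each $y$, put source mass $\varepsilon/K$ at $(0,y)$ and mass $\delta\sqrt{(1-\eta)/2}/K$ at $(v_y,y)$, and move this mass to the origin. Keep the remaining mass at $(v_K,K)$. The argument of Step 4 gives
$$\mathrm{Cov}\le1-\varepsilon-\delta\sqrt{(1-\eta)/2}+\mathrm{ESS}/K .$$

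### D. Proof of Corollary 1

For the left inequality, use Theorem 1 with $a=36\beta^2/(m-3)^2$.

For the right inequality, take $N=\lceil(26m)^3/\Lambda\rceil\le(27m)^3/\Lambda\le K$. Since $\Lambda\le\theta$, we have $\theta N\ge4$, and so $G_N\ge2m$. By (2),
$$\mathrm{Cov}\le1-\beta-m/N\le1-\beta-\Lambda/(27^3m^2),$$
and $27^3<20000$. ∎

### E. Proof of Theorem 3

*Part (i).* The lower bound is (2) with $N=K$. For the upper bound, return $C_0(x)$ with probability $\alpha/\beta$, and $[K]$ otherwise.

*Part (ii), lower bound.* We always have $\mathrm{ESS}\ge\mathrm{Cov}\ge1/2$, which suffices if $T<12$. For $T\ge12$, let
$$N=\lfloor T^3/(216\Lambda)\rfloor\le K,\qquad \xi=(\Lambda N)^{1/3}.$$
Then $N\ge T^3/(432\Lambda)\ge4/\theta$ and $T/432^{1/3}\le\xi\le T/6$. Since $\alpha-\beta\le\Lambda/T^2$, we have $(\alpha-\beta)N\le\xi^3/T^2\le\xi/36$. By (2),
$$\mathrm{ESS}\ge\frac\xi{13}-\frac\xi{36}\ge\frac T{154}\ge\frac{1+T}{170}.$$

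*Part (ii), upper bound.* If $\alpha>\beta$, Theorem 1 with $a=(\alpha-\beta)/\mu$ gives coverage at least $1-\alpha$ and $\mathrm{ESS}\le3+6\sqrt{\Lambda/(\alpha-\beta)}$. It remains to show that Algorithm 1 has coverage at least $1-\beta$ and ESS at most $9+8(\Lambda K)^{1/3}$.

The count $B$ is $\mathrm{Binomial}(n,q)$ and independent of the test pair. Jensen's inequality and $n\le1/\mu$ give
$$q\,\mathbb E\tau\ge\frac{2aq}{nq+1}\ge\frac{2a\mu q}{q+\mu}\ge a\min\{\mu,q\}.$$
The identity $q\,\mathbb E[1/(B+1)]=(1-(1-q)^{n+1})/(n+1)$ gives $q\,\mathbb E\tau\le2a\mu$.

On $A$ we have $g_a+\tau<2-\sqrt2+2/5<1$, so the inclusion probability there is exactly $g_a+\tau$. Apply (7) with parameter $a$ on $A$ and with parameter $0$ off $A$. Since $\mathbb E[D\mathbf 1_A(X)]\le\min\{\mu,q\}$,
$$\mathrm{Cov}\ge1-\beta-a\,\mathbb E[D\mathbf 1_A(X)]+q\,\mathbb E\tau\ge1-\beta .$$

The size bounds in Appendix B give
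$$\mathrm{ESS}\le3+\frac{7q}{3\sqrt a}+2a\mu K .$$
The last term is at most $2\beta(\theta K)^{1/3}=2(\Lambda K)^{1/3}$. The middle term is less than $6$ if $a=1/5$. Otherwise, (8) bounds it by $6(\Lambda K)^{1/3}$. ∎

### F. Proof of Theorem 4

*Part (i).* Let $r=\delta/(\varepsilon+\delta)$, and let $u$ be a unit vector. Give label $y\in[K]$ the ball of radius $r$ centered at $4yu$. Also give label $1$ the unit ball at the origin. Use the classifier from Appendix C, Step 1.

For each $y$, let $P$ put mass $(\varepsilon+\delta)/K$ at $(4yu,y)$, and let $Q$ put this mass at $((4y+r)u,y)$. Both laws put the remaining mass at $(0,1)$. The source ramp loss is $(\varepsilon+\delta)(1-r)=\varepsilon$, and the transport cost is $(\varepsilon+\delta)r=\delta$.

All logits vanish at the $K$ moved points, so a logit-based predictor has the same inclusion probabilities at each of them. The derivation of (9) applies with $N=K$ and $N\omega=\varepsilon+\delta$.

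*Part (ii), converse.* Use the distributions of Appendix C with $N=K$ and an empty core, and take $M_f(x)_y=\langle u_y,x\rangle/\sqrt2$. Each $\gamma_f(\cdot,y)$ is $1$-Lipschitz and equals $1$ at $v_y$ and $0$ at the origin. Hence (9) holds with $N\omega=\beta$.

*Part (ii), size bound.* Let $w_y$ be the gradient of logit $y$. Along the direction $w_k-w_y$, the bound $\gamma_f(\cdot,y)\le M_f(\cdot)_y-M_f(\cdot)_k$ decreases at rate $\|w_k-w_y\|$. Assumption 1 therefore forces $\|w_k-w_y\|\le1$.

Fix $x$, and write $M_y=M_f(x)_y$ and $g_y=g_0(x,y)$. For a probability vector $\pi$ on the labels, let $w_\pi$ and $M_\pi$ be the corresponding averages, and put
$$h_\pi=\tfrac12-\sum_y\pi_y\|w_y-w_\pi\|^2 .$$
Averaging $\|w_y-w_k\|^2\le1$ over $\pi\otimes\pi'$ gives
$$\|w_\pi-w_{\pi'}\|^2\le h_\pi+h_{\pi'}. \tag{10}$$
In particular, $0\le h_\pi\le1/2$.

Suppose $g_y>0$, with maximizer $v$ in (1) and $t=\|x-v\|/\sqrt2<1$. If $\pi_y=0$, then
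$$g_y+t\le\gamma_f(v,y)\le M_y-M_\pi+\sqrt2\,t\,\|w_y-w_\pi\|.$$
Using $\sqrt2z\le z^2+1/2$, and then (10) with a point mass at $y$, we obtain
$$g_y\le M_y-M_\pi+\big(\|w_y-w_\pi\|^2-\tfrac12\big)_+\le M_y-M_\pi+h_\pi. \tag{11}$$
Keep only the labels with $g_y>0$, and order them by decreasing $M_y$. If $\pi$ is supported on labels before $y$, then (11) implies
$$\|w_y-w_\pi\|^2-\tfrac12\ge M_\pi-M_y\ge0. \tag{12}$$

We claim that any $s$ of these labels support a vector $\pi$ with $h_\pi\le2/(s+3)$. For $s=1$, take the point mass. Given $\pi$ with $h_\pi=h$, mix in the next of the $s$ labels with weight $h$. By (12), the new variance is at least $(1-h)(\frac12-h)+\frac12h(1-h)$. The new value of $h$ is thus at most $h-h^2/2$. This function is increasing on $[0,1]$ and maps $2/k$ to at most $2/(k+1)$, which proves the claim.

By discarding at most one label, at a cost of $1$, we may assume that the labels are $1,\dots,2n$ with $n\ge1$, since otherwise nothing remains. For $s\le n$, choose $\pi^s$ on $\{1,\dots,s\}$ with $h_{\pi^s}\le2/s$. Choose $\pi'$ on $\{n+1,\dots,2n\}$ with $h_{\pi'}\le2/n$. By (11) with $\pi^n$, each label $y>n$ has $g_y\le2/n$. These labels contribute at most $2$.

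For $s\le n$, put $\zeta=\sqrt{s/n}$ and $\pi=(1-\zeta)\pi^n+\zeta\pi^s$. By (10),
$$\|w_\pi-w_{\pi'}\|\le2/\sqrt n+2\zeta/\sqrt s=4/\sqrt n .$$
Averaging (12) over $y\sim\pi'$ gives
$$\zeta(M_s-M_{\pi'})\le M_\pi-M_{\pi'}\le\|w_\pi-w_{\pi'}\|^2-h_{\pi'}\le16/n .$$
Now (11) with $\pi'$ yields $g_s\le16/\sqrt{sn}+2/n$. Summing over $s\le n$ gives at most $34$. Hence $\mathbb E|C_0(x)|=\sum_yg_y\le1+2+34=37$. ∎
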